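# Minimax Regret of Black-box Compositional Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

How much does it help a bandit learner to know that the reward is a composition of smooth functions of few variables? In least-squares regression, this knowledge replaces the input dimension $d$ by the fan-in $k$ of the components. For bandits that observe only the final output, the answer has been unknown. We show that for $\beta$-Hölder components the minimax regret is $T^{(\beta+D)/(2\beta+D)+o(1)}$, where

$$D=k+\frac{d-k}{\beta}+\beta-1\quad(1<\beta\le2),\qquad D=\frac{d+k-1+\beta}{2}\quad(2<\beta<5),$$

once $d$ exceeds an explicit threshold. For $\beta\ge5$ we determine $D$ to within $1/2+O(1/d)$. Composition therefore improves the regret polynomially, but at best halves the effective dimension. Unlike in Hölder classes, the optimal average regret is polynomially larger than the optimal simple regret.

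## 1 Introduction

Simulators, production lines and training pipelines are assembled from modules that each depend on a few quantities. Often the modules cannot be inspected, and an experiment returns one noisy score. Tuning such a system during operation is a bandit problem whose reward is a *compositional function*.

Compositional functions are the standard statistical explanation of how deep networks avoid the curse of dimensionality. Their $L_2$ estimation rate is that of a single $k$-variate module (Schmidt-Hieber, 2020; Kohler & Langer, 2021). For regret, to our knowledge, the only available bounds were the $k$-dimensional Hölder rate from below and the $d$-dimensional Hölder rate from above.

We show that neither is tight. A composition can hide a thin bump, and it can also have many optimal actions arranged on small spheres. A bump tangent to one of the spheres is almost invisible from the optimal actions, so the learner has to pay for suboptimal ones to find it. Our algorithm pays this price by sampling in small parallelepipeds spanned by the actions that may still be optimal.

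**Contributions**

- We determine the exponent of the minimax cumulative regret for all $1<\beta<5$ in sufficiently high dimension, and bound it closely for all larger $\beta$.
- We give an algorithm that improves on the $d$-dimensional Hölder rate without knowing the graph of the composition. The lower bounds hold even if the graph is known.
- We prove a polynomial separation between average regret and simple regret for every $\beta>1$.

## 2 Background and Problem Statement

**Networks.** Fix integers $2\le k<d$ and $N$. A *network* on $\mathbb R^d$ has nodes $f_1,\dots,f_N$ and output $f=f_N$. Node $f_v$ applies a function $g_v:\mathbb R^k\to\mathbb R$ to $k$ of the variables $x_1,\dots,x_d,f_1,\dots,f_{v-1}$.

**Regularity assumptions.** Fix $\beta>1$ and $L$. The partial derivatives of each $g_v$ of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$. Those of the highest order are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. Let $\mathcal F$ be the class of such networks. Its members have uniformly bounded $\beta$-Hölder norm.

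**Problem statement.** In round $t$ the learner plays $x_t\in\mathcal X=[-2,2]^d$ and observes $Y_t$, which is $f(x_t)$ plus independent standard Gaussian noise. It knows $d,k,\beta,N,L$ and the horizon $T$, and it observes no intermediate node. We assume that $f$ attains its maximum over $\mathcal X$ in $\mathcal X_0=[-1,1]^d$.

**Performance metric.** The gap of an action is $\Delta(x)=\max_{\mathcal X}f-f(x)$. The minimax cumulative regret is

$$\mathcal R_T=\inf_{\text{learners}}\ \sup_f\ \mathbb E\sum_{t=1}^T\Delta(x_t).$$

The simple regret is the expected gap of one action recommended after $T$ rounds.

### 2.1 Related Work

For $\beta$-Hölder rewards in dimension $d$, the cumulative regret is $T^{(\beta+d)/(2\beta+d)}$ up to logarithms, and the simple regret is this quantity divided by $T$ (Wang et al., 2018; Liu et al., 2021; Paquier et al., 2026). Better rates are known for special compositions such as additive and single-index rewards (Kandasamy et al., 2015; Dey et al., 2026). Work on general function networks assumes that intermediate nodes are observed (Astudillo & Frazier, 2021; Li & Scarlett, 2024).

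The closest statistical work is by Juditsky et al. (2009). They find sup-norm estimation rates for a composition of two functions of smoothness at most two, and show that these can be slower than the $L_2$ rates. Our Lemma 2 and our first bump construction extend their local ridge approximation and their lower-bound idea to networks. They do not consider sequential decisions or the cost of a sample.

The value of suboptimal but informative actions is familiar from linear and sparse linear bandits (Lattimore & Szepesvári, 2017; Hao et al., 2020). Our algorithm uses barycentric spanners (Awerbuch & Kleinberg, 2008) and fits a model by matching local averages, as in Nemirovski (2000). The induction in Lemma 4 is related to PET induction in ergodic theory (Bergelson, 1987; Leibman, 1998). The local scale in Lemma 7 is of the kind used by Fefferman & Phong (1978) for nonnegative functions.

## 3 Algorithm

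The algorithm runs in epochs and maintains a compact set $\mathcal S\subset\mathcal X_0$ of surviving actions. Fix a small $\eta>0$. An epoch has a bandwidth $h$, and we write

$$\varepsilon=h^\beta,\qquad \delta=h^\eta,\qquad \rho=h^{1/\min(\beta,2)},\qquad M=\rho/h,\qquad n=\lceil 2d\beta/\eta\rceil .$$

**Cells and tests.** A *cell* is an affine map $A:[-2,2]^d\to\mathcal X$ together with a *resolution* $B\ge1$. Let $W,W'\in[-1,1]^d$ have independent coordinates, all with one fixed smooth density supported in $[-1,1]$. A *test* of the cell is a map $\Gamma:[-1,1]^{2d}\to[-2,2]^d$ such that

- its partial derivatives of orders $1,\dots,n$ are bounded by $1$, and
- $\Gamma(W,W')$ has a density $\pi_\Gamma\le B$.

The *value* of the test on a function $F$ is $\mathbb E\,F(A(\Gamma(W,W')))$.

To sample a cell, we play $A(y_i)$ at $\lceil B\varepsilon^{-2}\delta^{-2}\rceil$ independent uniform points $y_i\in[-2,2]^d$. The mean of $4^d\pi_\Gamma(y_i)Y_i$ is then an unbiased estimate of the value of $\Gamma$ on $f$. We compute it for every $\Gamma$ in a smallest sup-norm $\varepsilon$-net of the tests.

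**Hull cells.** Divide $\mathbb R^d$ into closed grid cubes of side $\rho$. For each cube $Q$ meeting $\mathcal S$, choose $v_0,\dots,v_d\in\mathcal S\cap Q$ such that

$$A_Q(y)=v_0+\sum_{i=1}^dy_i(v_i-v_0)\quad\text{satisfies}\quad \mathcal S\cap Q\subset A_Q([-1,1]^d).$$

By Cramer's rule, a simplex of maximal volume within the affine hull of $\mathcal S\cap Q$ has this property. We repeat $v_0$ if that hull has dimension less than $d$. The **basic design** consists of these *hull cells*, with resolution $M^k\delta^{-4d}$.

**Surrounding cells.** For $\beta>2$ we also define a **refined design**. Put

$$\theta=\frac{\beta-2}{6\beta-4},\qquad\lambda=\frac{2k}{\theta},\qquad\kappa=d-\lambda-\beta .$$

Assume $\kappa\ge\beta/\theta$, and take $\theta/\eta$ to be an integer. The *levels* are $1,\delta^{-1},\delta^{-2},\dots,s_{\max}=h^{-\theta}$.

1. Play each point of a grid of spacing of order $\rho$ in $\mathcal X$ a total of $\lceil\rho^{-2\beta}\delta^{-1}\rceil$ times. Piecewise polynomial interpolation gives a pilot estimate $\hat\Delta$ of $\Delta$, which we clip to $[0,2L]$.
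2. For each $Q$ meeting $\mathcal S$, let $s_Q$ be the smallest level with $s_Q^\kappa\ge1+\rho^{-\beta}\sup_Q\hat\Delta$. It exists for small $h$ because $\theta\kappa\ge\beta$.
3. Give the hull cell $A_Q$ resolution $M^{k-1}s_Q^{k+1}\delta^{-4d}$.
4. For each level $s\ge s_Q$, let $c$ be the center of a grid cube of side $\rho s$ that contains the center of $Q$. Add the *surrounding cell* $y\mapsto c+3d\rho s\,y$, with resolution $M^{k-1}s^\lambda\delta^{-4d}$. A cell requested by several cubes is sampled once.

> **Algorithm 1: Hull Elimination**
>
> **Require:** $T$, $\eta$, a design, and a target dimension $D$.
>
> 1. Set $\mathcal S=\mathcal X_0$ and $h=T^{-\eta}$.
> 2. While $h\ge T^{-1/(2\beta+D)}$ and rounds remain:
>    - Build and sample the cells.
>    - From a fixed countable dense subset of $\mathcal F$, choose $\hat f$ whose test values are within $2\varepsilon$ of all the estimates. If there is none, take $\hat f=0$.
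>    - Replace $\mathcal S$ by $\{x\in\mathcal S:\hat f(x)\ge\max_{\mathcal S}\hat f-2\varepsilon/\delta\}$, and halve $h$.
> 3. Play a point of $\mathcal S$ in all remaining rounds.

We make no claim of computational efficiency.

## 4 Theoretical Analysis

Call $D$ a *lower dimension* if $\mathcal R_T\ge cT^{(\beta+D)/(2\beta+D)}$ for some $c>0$ and all large $T$. Call it an *upper dimension* if $\mathcal R_T\le T^{(\beta+D)/(2\beta+D)+o(1)}$. The upper bounds below hold for all $N$ and $L$. The lower bounds need a class large enough to contain our examples.

**Assumption 1** (*Size of the class*). $N\ge N_0(d)$ and $L\ge L_0(d,k,\beta)$. One can take $N_0=O(d^2)$ for $\beta>2$ and $N_0=O(2^d)$ for $\beta\le2$.

**Theorem 1.** *Under Assumption 1, the following $D$ is both a lower and an upper dimension.*

*(a) If $1<\beta\le2$ and $d\ge k+6$, then*
$$D=k+\frac{d-k}\beta+\beta-1 .$$

*(b) If $2<\beta<5$ and $d\ge\frac{2k+\beta}{\theta}+\beta+\frac{\beta(k+1)}{\min(1,5-\beta)}$, then*
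$$D=\frac{d+k-1+\beta}2 .$$

For example, let $d=20$ and $k=\beta=2$. The regret is $T^{7/8+o(1)}$, while the earlier bounds were $T^{2/3}$ and $T^{11/12}$. The two formulas need not agree at $\beta=2$, because the threshold in (b) diverges there.

For larger $\beta$ or smaller $d$, our bounds are close but do not match.

**Theorem 2.** *Let $\beta>2$ and let Assumption 1 hold.*

*(a) If $d\ge k+2\beta+1$, then $\frac12(d+k-1+\beta)$ is a lower dimension and $\frac12(d+k+\beta+(\beta-5)_+)$ is an upper dimension.*

*(b) Fix $k$ and $\beta\ge5$. For large $d$ there are lower and upper dimensions*
$$\frac{d+k-1+\beta+(\beta-6)_+}2-O(1/d)\quad\text{and}\quad\frac{d+k-1+\beta+(\beta-5)}2+O(1/d).$$

**Corollary 1.** *Simple regret $T^{-\beta/(2\beta+D_0)+o(1)}$ is achievable with $D_0=k+(d-k)/\min(\beta,2)$. Hence, in the settings of Theorems 1(a) and 2(a), $\mathcal R_T/T$ exceeds the minimax simple regret by a positive power of $T$.*

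To interpret Theorem 1(a), note that there are about $\rho^{-d}$ cubes. Each needs about $M^k\varepsilon^{-2}$ samples, and these two factors give $D_0$. Each sample costs about $\rho^\beta=h$, which is much more than the accuracy $\varepsilon=h^\beta$ being sought. This adds $\beta-1$ to the dimension. The proofs are in Appendix A.

## 5 Conclusion

We determined the regret exponent of compositional bandits with end-to-end feedback for smoothness below five in high dimension. The exact exponent remains open for $\beta\ge5$ and for $d$ below our thresholds. Maximizers on the boundary and efficient algorithms are also left open.

## References

- R. Astudillo and P. Frazier. Bayesian optimization of function networks. *NeurIPS*, 2021.
- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
- V. Bergelson. Weakly mixing PET. *Ergodic Theory Dynam. Systems*, 1987.
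- D. Dey, S. Bhore and A. Ghosh. Optimal regret for single index bandits. arXiv:2605.09454, 2026.
- C. Fefferman and D. H. Phong. On positivity of pseudo-differential operators. *PNAS*, 1978.
- B. Hao, T. Lattimore and M. Wang. High-dimensional sparse linear bandits. *NeurIPS*, 2020.
- A. Juditsky, O. Lepski and A. Tsybakov. Nonparametric estimation of composite functions. *Ann. Statist.*, 2009.
- K. Kandasamy, J. Schneider and B. Póczos. High dimensional Bayesian optimisation and bandits via additive models. *ICML*, 2015.
- M. Kohler and S. Langer. On the rate of convergence of fully connected deep neural network regression estimates. *Ann. Statist.*, 2021.
- A. Kolmogorov and V. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 1959.
- T. Lattimore and C. Szepesvári. The end of optimism? *AISTATS*, 2017.
- A. Leibman. Multiple recurrence theorem for measure preserving actions of a nilpotent group. *GAFA*, 1998.
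- Z. Li and J. Scarlett. Regret bounds for noise-free cascaded kernelized bandits. *TMLR*, 2024.
- Y. Liu, Y. Wang and A. Singh. Smooth bandit optimization: generalization to Hölder space. *AISTATS*, 2021.
- A. Nemirovski. *Topics in Non-parametric Statistics*. Saint-Flour lectures, 2000.
- T. Paquier, A. Tsybakov, F. Portier and M. Kalan. Minimax optimality for sequential gradient-free minimization of smooth functions and their derivatives. arXiv:2609.18678, 2026.
- J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.*, 2020.
- Y. Wang, S. Balakrishnan and A. Singh. Optimization of smooth functions with noisy observations: local minimax rates. *NeurIPS*, 2018.

## A Appendix

Section A.2 proves the lower bounds. Sections A.3–A.5 show that two networks with close test values are close on $\mathcal S$. Section A.6 bounds the gaps in the hull cells, and Section A.7 sums the regret.

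### A.1 Background and Conventions

Estimates are for $h\to0$. Implicit constants depend only on $d,k,\beta,N,L,\eta$ and on the order of any derivative involved. A uniform estimate can fail only if it fails along some sequence $h\to0$ of networks and points. We may therefore treat all objects as sequences, and pass to subsequences on which discrete data are constant.

A sequence of smooth functions is *regular* if each derivative, including the zeroth, is bounded uniformly in $h$. A polynomial is *tame* if its degree and coefficients are $O(1)$. A function $U$ is *flat along* a symmetric convex set $K$ if $\partial_{b_1}\cdots\partial_{b_j}U=O(1)$ for all $j\ge0$ and $b_i\in K$. In that case, $n$-th differences of $U$ with steps in $\delta K$ are $O(\delta^n)=O(\varepsilon)$.

Let $g^\ell$ be the mollification of a node function $g$ at scale $\ell$, by a smooth compactly supported kernel whose moments of orders $1,\dots,\lceil\beta\rceil$ vanish. For $|\alpha|<\beta$ we have $|\partial^\alpha(g-g^\ell)|\lesssim\ell^{\beta-|\alpha|}$, and $u\mapsto(\partial^\alpha g^\ell)(\ell u)$ is regular.

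We use one volume fact. Let $K_0,K$ be symmetric convex sets. If a linear map $\Lambda$ sends $K_0$ into a union of $m$ translates of $K/2$, then

$$\operatorname{vol}\{b\in K_0:\Lambda b\in K\}\ge2^{-d}\operatorname{vol}(K_0)/m.\tag{1}$$

Indeed, one of the $m$ preimages in $K_0$ has volume at least $\operatorname{vol}(K_0)/m$. Its difference set, scaled by $1/2$, lies in the set on the left.

### A.2 Proof of the Lower Bounds

***Step 1.** Bumps.* Let $\chi:\mathbb R\to[0,1]$ be smooth and supported in $[-1,1]$, with $\chi(0)=1$. Take orthonormal affine coordinates $(y,z)\in\mathbb R^\tau\times\mathbb R^m$, where $\tau+m=d$.

For $\beta\le2$, let $\tau=k$ and

$$\phi=h^\beta\sum_{I\subset\{1,\dots,m\}}(-1)^{|I|}\,\chi\Big(\frac{y_1+\sum_{j\in I}h\chi(z_j/\rho)}h\Big)\prod_{i=2}^k\chi(y_i/h).$$

If some $|z_j|\ge\rho$, the terms cancel in pairs. For $\beta>2$, let $\tau=k-1$ and

$$\phi=h^\beta\chi(|z|^2/h)\prod_{i=1}^{k-1}\chi(y_i/h).$$

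In both cases $\phi(0)=\varepsilon$, $|\phi|\lesssim\varepsilon$, and $\phi$ is supported where $|y|\lesssim h$ and $|z|\lesssim\rho$.

Both bumps are networks on $\mathcal X$. Affine forms, squares and sums are computed by smooth binary nodes, cut off outside their ranges. The other nodes have the form $\ell^\beta G(\cdot/\ell)$ with $G$ fixed and smooth and $\ell\le1$, so their Hölder norms are bounded. This includes $h\chi(\cdot/\rho)$, since $\rho^\beta=h$ in the first case.

***Step 2.** The base reward.* Write $x=(x',x'')\in\mathbb R^{\tau-1}\times\mathbb R^{m+1}$. Choose $R$ with $C\rho\le R\le1/8$ and $hR\lesssim\rho^2$, where $C$ is a large constant. Let $w$ be smooth and $6$-periodic, with $w(u)=u^2$ on $[-2,2]$. Put

$$f_0(x)=-\Delta_0(x),\qquad\Delta_0(x)=R^\beta\Big(\sum_{j=1}^{m+1}w(x''_j/R)-1\Big)^2 .$$

Expanding the square writes $f_0$ as a sum of $O(d^2)$ bivariate nodes with bounded Hölder norms. Its maximum is $0$, attained when $x''$ lies on a sphere of radius $R$ around a point of $6R\mathbb Z^{m+1}$.

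Draw independently and uniformly a lattice point $c\in[-\frac12,\frac12]^{m+1}$, a unit vector $\omega\in\mathbb R^{m+1}$, and $a'\in[-\frac12,\frac12]^{\tau-1}$. Let $\phi_a$ be the bump centered at $a=(a',c+R\omega)$ whose $y$-directions are $\omega$ and the $x'$-axes. The rewards $f_0$ and $f_a=f_0+\phi_a$ share one graph, belong to $\mathcal F$ under Assumption 1, and have maximizers in $\mathcal X_0$.

***Step 3.** The probability of covering an action.* Let $p(x)=\Pr(x\in\operatorname{supp}\phi_a)$. On this event, $v=x''-c$ satisfies

$$|\langle v,\omega\rangle-R|\lesssim h,\qquad|v-\langle v,\omega\rangle\omega|\lesssim\rho .$$

So $R/2\le|v|\le2R$, and $x$ determines $c$. With $\zeta=|v|-R$, we also get $|\zeta|\lesssim\rho^2/R$ and $\Delta_0(x)\ge R^{\beta-2}\zeta^2$.

The right $c$ has probability $O(R^{m+1})$, and a suitable $a'$ has probability $O(h^{\tau-1})$. The variable $1-\langle v/|v|,\omega\rangle$ has density $O(u^{m/2-1})$ at $u$, and it must equal $(\zeta+O(h))/|v|$. Therefore

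$$p(x)\lesssim h^\tau R^{m/2+1}(|\zeta|+h)^{m/2-1}.$$

Let $m\ge6$. If $|\zeta|\ge h$, the last factor is $O(\zeta^2(\rho^2/R)^{m/2-3})$. Otherwise it is $O(h^{m/2-1})$. Thus, for all $x$,

$$p(x)\lesssim p_0\Big(1+\frac{\Delta_0(x)}\varepsilon\Big),\qquad p_0=\max\big\{h^{\tau+\beta}\rho^{m-6}R^{6-\beta},\ h^{\tau+m/2-1}R^{m/2+1}\big\}.\tag{2}$$

***Step 4.** Change of measure.* Suppose $p_0\lesssim h^D$ with $D>0$, and choose $h$ so that $T\varepsilon^2h^D$ is a small constant. Consider a learner whose regret under $f_0$ is at most $T\varepsilon$. Let $N_a$ count its plays in $\operatorname{supp}\phi_a$. Averaging over $a$ and using (2) gives an $a$ with $\mathbb E_0N_a\lesssim Th^D$.

The Kullback–Leibler divergence from the law under $f_0$ to the law under $f_a$ is $O(\varepsilon^2\mathbb E_0N_a)$. By Pinsker's inequality, their total variation distance is at most $1/4$. Hence $\mathbb E_aN_a\le T/2$ for large $T$. Under $f_a$, each play outside the support has gap at least $\varepsilon$, so the regret is at least $T\varepsilon/2$. Thus $D$ is a lower dimension.

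***Step 5.** Parameters.* Take $R=C\rho$ and $m\ge\max(6,2\beta+2)$. The ratio of the second term in (2) to the first is of order $(h/\rho)^{m/2-1-\beta}\le1$. So $p_0\lesssim h^{\tau+\beta}\rho^{m-\beta}$. This gives the lower dimensions in Theorems 1 and 2(a), and in Theorem 2(b) for $\beta\le6$.

For $\beta>6$ and $m>4\beta$, take $R=h^{2\beta/m}$. Here $\tau+m/2=(d+k-1)/2$, and both terms in (2) are at most $h^D$ with

$$D=\frac{d+k-1}2+\beta-3-\frac{2\beta^2}m .$$

This is the remaining lower bound. ∎

### A.3 Local Structure of a Network

Fix a network $f$, a point $x_0\in\mathcal X$, and any constant $C$. A *remainder of order $|\alpha|$* is a function $\psi=(\partial^\alpha g_v)\circ Z-p$. Here $Z$ is a tame polynomial map into $\mathbb R^k$, and $p$ is the Taylor polynomial of $(\partial^\alpha g_v)\circ Z$ at $x_0$ comprising all degrees below $\beta-|\alpha|$. On the ball $B(x_0,Cr)$ we have $\psi=O(r^{\beta-|\alpha|})$. We write $\psi^\ell$ for the result of replacing $g_v$ by $g_v^\ell$ while keeping $p$.

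**Lemma 1.** *Suppose $r^{\beta^2}+r^{3\beta-2}\lesssim\varepsilon$. On $B(x_0,Cr)$, the network $f$ is within $O(\varepsilon)$ of a sum of $O(1)$ terms of the forms $p$, $p\psi_0$ and $p\psi_1\psi_0$. Here $p$ is tame, $\psi_0$ is a remainder of order $0$, and $\psi_1$ is a remainder of order at most $1$.*

*Proof.* Write each node as its Taylor polynomial of degree $\lceil\beta\rceil-1$ plus an error $e_v=O(r^\beta)$. Input coordinates have no error. Let $Z_v$ and $E_v$ collect the polynomials and the errors of the arguments of node $v$.

The functions $f_v$ and $g_v(Z_v)$ have the same Taylor polynomial. Expanding $g_v(Z_v+E_v)$ therefore gives

$$e_v=\psi_{v,0}+\sum_{1\le|\alpha|<\beta}(p_{v,\alpha}+\psi_{v,\alpha})\frac{E_v^\alpha}{\alpha!}+O(r^{\beta^2}),$$

with $p_{v,\alpha}$ tame and $\psi_{v,\alpha}$ a remainder of order $|\alpha|$.

By induction on $v$, the error $e_v$ is within $O(\varepsilon)$ of a sum of monomials, each a tame polynomial times $j\ge1$ remainders of total order at most $j-1$. Indeed, a product of $|\alpha|$ such monomials with $j$ remainders in all has total order at most $j-|\alpha|$. Multiplying it by $\psi_{v,\alpha}$ gives $j+1$ remainders of total order at most $j$.

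A monomial with $j$ remainders is $O(r^{j\beta-j+1})$, which is $O(\varepsilon)$ for $j\ge3$. ∎

**Lemma 2.** *On $B(x_0,C\rho)$, the network $f$ is within $O(\varepsilon)$ of a sum of $O(1)$ functions, each flat along a set $K\subset B(0,\rho)$ of volume $\gtrsim\rho^dM^{-k}\delta^{2d}$.*

*Proof.* Lemma 1 applies with $r=\rho$. For $\ell\in[h,\rho]$, the function $\psi^\ell$ is flat along

$$\{b:|b|\le\rho,\ |\nabla Z(x_0)b|\le\ell\}.$$

This is because $Z$ is affine if $\beta\le2$, while for $\beta>2$ its nonlinear part contributes $O(\rho^2)=O(h)$ to each derivative along such vectors. By (1), this set has volume $\gtrsim\rho^d(\ell/\rho)^k$. The intersection of two such sets, at scales $\ell$ and $\ell'$, has volume $\gtrsim\rho^d(\ell\ell'/\rho^2)^k$.

Replace every $\psi$ by $\psi^h$. The error is $O(h^\beta+h^{\beta-1}\rho^\beta)=O(\varepsilon)$. This settles the terms with at most one remainder.

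For the other terms, let $\ell_i=\max(\rho\delta^i,h)$ for $i\ge0$, and let $\ell_{-1}=\rho$. Write $\psi^h=\psi^{\ell_0}+\sum_{i\ge1}(\psi^{\ell_i}-\psi^{\ell_{i-1}})$, a sum of $O(1)$ pieces. The product of piece $i$ of $\psi_1$ and piece $j$ of $\psi_0$ is

$$O(\ell_{i-1}^{\beta-1}\ell_{j-1}^\beta)=O\big((\ell_{i-1}\ell_{j-1})^{\beta-1}\rho\big).$$

If $\ell_{i-1}\ell_{j-1}\le h\rho$, this is $O(\varepsilon)$ and we drop it. Otherwise $\ell_i\ell_j\ge\delta^2h\rho$, and the product is flat along a set of volume $\gtrsim\rho^d(\delta^2/M)^k$. ∎

**Lemma 3.** *Let $\beta>2$ and $r=\rho s_{\max}=h^{\beta/(3\beta-2)}$. On $B(x_0,Cr)$, the network $f$ is within $O(\varepsilon)$ of a sum of $O(1)$ terms*

$$G\big((x-x_0)/r,\ Z(x)/h\big)$$

*with $G$ regular. In each term, $Z$ is either a tame polynomial map into $\mathbb R^k$ (a curved term) or a tame linear map into $\mathbb R^{2k}$ (a linear term).*

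*Proof.* Lemma 1 applies because $\beta^2\ge3\beta-2$. In terms with at most one remainder, mollify at scale $h$. After cutting off the polynomial factors outside the ball, these are curved terms.

In terms with two remainders, mollify at scale $r^2$. The error is $O(r^{2(\beta-1)}r^\beta)=O(\varepsilon)$. Each of the two inner maps is affine plus $r^2$ times a tame polynomial in $(x-x_0)/r$. We absorb that polynomial into $G$. Since $r^2\ge h$, the result is a linear term. ∎

### A.4 What the Surrounding Cells Reveal

A *ridge* is a function $G(y,P(y)/h)$ with $G$ and $P$ regular, where $P$ has at most $2k$ components and all singular values of $\nabla P$ are at least $1/2$ on the unit ball.

A *patch* is a map $\Gamma:[-1,1]^{d-2k}\to\mathbb R^d$ whose derivatives of every order, including zero, are $O(\delta)$, and which satisfies $|\Gamma(w)-\Gamma(w')|\ge\delta|w-w'|/2$. In $\Gamma(W)$ we use the first $d-2k$ coordinates of $W$.

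**Lemma 4.** *If a continuous function $U$ is within $O(\varepsilon)$ of a finite sum of ridges on the unit ball, then there are finitely many patches $\Gamma_i$ such that*

$$|U(0)|\lesssim\varepsilon+\max_i|\mathbb E\,U(\Gamma_i(W))| .$$

*Proof.* We remove the ridges by taking differences along their level sets. Each difference creates distorted copies of the other ridges, so we must show that the process ends.

***Step 1.** Groups.* For $j\ge1$, let $\mathcal G_j$ consist of the sequences of maps $\mathrm{id}+\delta^j\xi$ with $\xi$ regular. These are diffeomorphisms for small $h$, and they form a group. If $\Phi=\mathrm{id}+\delta\xi$ and $\Theta=\mathrm{id}+\delta^j\xi'$, then

$$\Phi\circ\Theta-\Theta\circ\Phi=\delta(\xi\circ\Theta-\xi)-\delta^j(\xi'\circ\Phi-\xi'),$$

which is $\delta^{j+1}$ times a regular map. So commutators of $\mathcal G_1$ with $\mathcal G_j$ lie in $\mathcal G_{j+1}$. In particular, $\mathcal G_j$ is normal in $\mathcal G_1$.

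For a ridge with inner map $P$, choose orthonormal vectors $e_1,\dots,e_{d-2k}$ in $\ker\nabla P(0)$. Let $X_i(y)$ be the projection of $e_i$ onto $\ker\nabla P(y)$, times a fixed cutoff that is supported in the unit ball and equals $1$ near $0$. These vector fields are regular. For $w\in[-1,1]^{d-2k}$, the time-one flow $\exp(\delta\sum_iw_iX_i)$ lies in $\mathcal G_1$ and preserves $P$.

A *pencil* is a family $\Phi_w=\Theta^{-1}\circ\exp(\delta\sum_iw_iX_i)\circ\Theta$, for one of the ridges and some $\Theta\in\mathcal G_1$. For every $\Psi\in\mathcal G_1$, the map $w\mapsto\Psi(\Phi_w(0))$ is a patch: all its derivatives are $O(\delta)$, and its Jacobian is $\delta(e_1,\dots,e_{d-2k})+O(\delta^2)$.

***Step 2.** A game.* Start from a function $V$. In each round we name a pencil, an opponent names $w$ (depending on $h$), and $V$ becomes $V-V\circ\Phi_w$. We win once $\sup|V|=O(\varepsilon)$.

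Call a vector space *removable within* a subgroup $\mathcal K\subset\mathcal G_1$ if, from each of its elements, we can win in finitely many rounds using only pencils contained in $\mathcal K$. We have the following rule.

> If several spaces are each removable within $\mathcal K$ and invariant under composition with $\mathcal K$, then their sum is removable within $\mathcal K$.

To see this, treat the finitely many summands of an element in turn. Untreated summands stay in their own spaces, and treated ones stay $O(\varepsilon)$.

***Step 3.** A winning strategy.* Fix $P$, and let $\mathcal A$ be the space of all ridges with this inner map. Let $\mathcal H$ consist of those $\Phi\in\mathcal G_1$ for which $(P\circ\Phi-P)/(\delta h)$ is regular. This is a group. It contains $\mathcal G_n$ and the flows of the fields $X_i$ of $P$.

For $V\in\mathcal A$ and $\Phi\in\mathcal H$, we have $V\circ\Phi=G(y+\delta\xi(y),P(y)/h+\delta\xi'(y))$ with $\xi,\xi'$ regular. Hence $V-V\circ\Phi\in\delta\mathcal A$. So $\mathcal A$ is invariant under $\mathcal H$, and it is removable within $\mathcal H$ in $n$ rounds.

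Let $\mathcal K_j=\mathcal H\mathcal G_j$, which is a group by normality. Let $\mathcal V_j$ be the span of $\{V\circ\Psi:V\in\mathcal A,\Psi\in\mathcal K_j\}$. We show by downward induction that $\mathcal V_j$ is removable within $\mathcal K_j$. The case $j=n$ was just proved.

Assume the claim for $j+1$, and let $\Theta\in\mathcal G_j$. By Step 1, $\Theta^{-1}\mathcal K_{j+1}\Theta=\mathcal K_{j+1}$. So $\mathcal V_{j+1}\circ\Theta$ is invariant under $\mathcal K_{j+1}$. It is also removable within $\mathcal K_{j+1}$, by conjugating each pencil of the strategy for $\mathcal V_{j+1}$ with $\Theta$. The space $\mathcal V_j$ is the sum of these spaces over $\Theta\in\mathcal G_j$, so Step 2 completes the induction.

Finally, $\mathcal K_1=\mathcal G_1$ for every $P$. Using Step 2 once more, we can win from any finite sum of ridges.

***Step 4.** The opponent.* Play from the sum that approximates $U$, and apply the same moves to $U_0=U$, so that $U_{i+1}=U_i-U_i\circ\Phi_w$. By continuity, the opponent can choose $w$ with

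$$U_i(\Phi_w(0))=\mathbb E\,U_i(\Phi_W(0)).$$

The function $U_i$ is a signed sum of $2^i$ functions $U\circ\Psi$ with $\Psi\in\mathcal G_1$. Hence $U_i(0)-U_{i+1}(0)$ is a signed sum of $2^i$ averages of $U$ over patches. At the end of the game $U_i(0)=O(\varepsilon)$, because it involves only finitely many points, all within $O(\delta)$ of $0$. Summing over the rounds proves the lemma. ∎

**Lemma 5.** *In the refined design, let $F$ be a difference of two networks. Suppose that all tests of the surrounding cells requested by $Q$ have value $O(\varepsilon)$ on $F$. Then, on the image of $A_Q$, the function $F$ is within $O(\varepsilon)$ of a sum of $O(1)$ functions, each flat along a set $K\subset B(0,O(\rho))$ of volume $\gtrsim\rho^dM^{-(k-1)}s_Q^{-(k+1)}\delta^d$.*

*Proof.* Apply Lemma 3 to both networks at the center $x_0$ of $Q$. We may assume that there is a curved term, by adding a zero term. For curved term $i$, let $\sigma_i$ be the $k$-th singular value of $\nabla Z_i(x_0)$, and let $E_i$ be the span of its first $k-1$ right singular vectors.

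For $1\le s\le M$, let $H_{i,s}$ multiply $E_i$ by $h$ and $E_i^\perp$ by $\rho/s$. Let $\nu_{i,s}$ be the law of $\delta H_{i,s}W$, and define the convolution operator

$$J_s=\prod_i(I-\nu_{i,s}*)^n .$$

Its kernel has bounded total variation and is supported within $O(\delta\rho/s)$ of $0$. The operator $I-J_s$ is a signed sum of $O(1)$ convolutions with probability measures, each having some $\nu_{i,s}$ as a factor.

Let $s\ge s_Q$ be a level. Let $s'$ be the next level, with $s'=M$ if $s=s_{\max}$. Steps 1 and 2 show that

$$J_s(I-J_{s'})F(x_1)=O(\varepsilon)\quad\text{whenever }\|x_1-x_0\|_\infty\le(2d+2)\rho.\tag{3}$$

***Step 1.** Reduction to ridges.* Put $x=x_1+\rho sy$ with $|y|\le1$, and let $C'$ be a large constant.

Suppose first that $\sigma_i\le C'\rho s$. For $b\in H_{i,s}[-1,1]^d$ and $x$ within $O(\rho s)$ of $x_0$,

$$|\nabla Z_i(x)b|\lesssim h+\sigma_i\rho/s+\rho s\cdot\rho/s\lesssim h .$$

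Higher derivatives of $Z_i$ along such vectors are $O(\rho^2)=O(h)$. So the term is flat along $H_{i,s}[-1,1]^d$, and $J_s$ makes it $O(\varepsilon)$.

Suppose next that $\sigma_i>C'\rho s$. Let $\nabla Z_i(x_0)=O_1\Sigma O_2^\top$ be the singular value decomposition, with $\Sigma$ of size $k\times k$. Set

$$P(y)=\Sigma^{-1}O_1^\top\frac{Z_i(x_1+\rho sy)-Z_i(x_1)}{\rho s}.$$

This is a tame polynomial with $\nabla P=O_2^\top+O(1/C')$ on the unit ball. After a cutoff outside that ball, the term is a ridge with inner map $P$. A linear term is also a ridge, with $P$ given by orthonormal coordinates on a $2k$-dimensional space containing the rows of $Z$.

For $|b|\lesssim\rho/s$, the difference $Z(x-b)-Z(x)$ is a constant plus $h$ times a tame polynomial in $y$. So translation by $b$ gives a ridge with the same $P$, uniformly in $b$. Integrating over $b$, we conclude that $J_s(I-J_{s'})F$, as a function of $y$, is within $O(\varepsilon)$ of a finite sum of ridges.

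***Step 2.** Patch averages are tests.* By Lemma 4, it suffices to bound the average of this function over a patch $\Gamma$. That average is a bounded combination of mixtures of expectations of $F$ at random points with $y$-coordinates

$$y_0+\Gamma(W)-b',\qquad b'=\frac{\delta H_{i,s'}W'}{\rho s},$$

where $y_0=O(\delta)$ is fixed.

The density of $b'$ is $O(\delta^{-d}(Ms)^{k-1}(ss')^{d-k+1})$. Its support has diameter $O(\delta/(ss'))$, and $\Gamma(W)$ falls in any given set of that diameter with probability $O((ss')^{-(d-2k)})$. So the random point has density

$$O\big(\delta^{-d}(Ms)^{k-1}(ss')^{k+1}\big).$$

For $s<s_{\max}$, this is $O(\delta^{-2d}M^{k-1}s^{3k+1})$, and $3k+1\le\lambda$. For $s=s_{\max}\le M$, it is $O(\delta^{-d}M^{4k})=O(\delta^{-d}s^\lambda)$.

Passing to the coordinates of the surrounding cell at level $s$ changes densities by a constant factor. The random point lies in that cell, and its derivatives in $(W,W')$ are $O(\delta)$. It therefore defines a test of the cell, which proves (3).

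***Step 3.** Descending through the levels.* Since $H_{i,M}=hI$ and $F$ is $\beta$-Hölder, $J_MF=O(\varepsilon)$. Now apply (3) and the identity

$$J_sF=J_s(I-J_{s'})F+J_s(J_{s'}F)$$

at each level from $s_{\max}$ down to $s_Q$. Each of these $O(1)$ steps shrinks the region of validity by $O(\delta\rho)$. We obtain $F=(I-J_{s_Q})F+O(\varepsilon)$ on $\{\|x-x_0\|_\infty\le(2d+1)\rho\}$, which contains the image of $A_Q$.

***Step 4.** Flatness.* Write $s=s_Q$. Up to $O(\varepsilon)$, the function $(I-J_s)F$ is a signed sum of functions $U*\nu_{i,s}*\mu$. Here $U$ is a term from Lemma 3, and $\mu$ is a probability measure supported within $O(\delta\rho)$ of $0$.

Within $O(\rho)$ of $x_0$, the term $U$ is flat along $K_1=\{b\in\ker\nabla Z(x_0):|b|\le\rho\}$, because $\rho^2=h$. The derivatives of the density of $\nu_{i,s}$ along $K_2=\delta H_{i,s}[-1,1]^d$ have bounded $L_1$ norm. So the convolution is flat along $K_1+K_2$.

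The ball $K_1$ has dimension at least $d-2k$, and $K_2$ has diameter $O(\rho/s)$. Hence $K_1+K_2$ contains $\gtrsim s^{d-2k}$ disjoint translates of $K_2$. Each has volume of order $\delta^d\rho^dM^{-(k-1)}s^{-(d-k+1)}$, which gives the claim. ∎

### A.5 What the Hull Cells Reveal

**Lemma 6.** *In either design, let $F$ be a difference of two networks. If all tests of all cells have value $O(\varepsilon)$ on $F$, then $F=O(\varepsilon)$ on $\mathcal S$.*

*Proof.* Fix a hull cell $A_Q$ with resolution $B$, and put $V=\delta^{-2d}/B$. By Lemma 2 or Lemma 5, $F$ is within $O(\varepsilon)$ of $\sum_jU_j$ on the cell, where $U_j$ is flat along a set $K_j\subset B(0,O(\rho))$ of volume $\gtrsim\rho^dV$.

By a packing argument, $O(1/V)$ translates of $K_j/2$ cover any ball of radius $O(\rho)$. Apply (1) to the linear part of $A_Q$, and then John's theorem. This shows that $U_j\circ A_Q$ is flat along $H_j[-1,1]^d$, for a matrix with $\|H_j\|\lesssim1$ and $|\det H_j|\gtrsim V$.

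Let $\nu_j$ be the law of $\delta H_jW$. Since convolutions commute,

$$\prod_j(I-\nu_j*)^n(F\circ A_Q)=O(\varepsilon)\quad\text{on }[-1,1]^d .$$

Expand the product. One term is $F\circ A_Q$ itself. Every other term contains some $\nu_j$, whose density is $O(\delta^{-d}/V)\le B$. It is therefore a mixture of test values, and is $O(\varepsilon)$. Finally, $\mathcal S\cap Q\subset A_Q([-1,1]^d)$. ∎

### A.6 The Cost of the Hull Cells

Let $\bar\Delta_Q$ be the largest gap on $A_Q([-2,2]^d)$, and let $\gamma_Q=1+\rho^{-\beta}\max_Q\Delta$.

**Lemma 7.** *Suppose $\Delta\lesssim\rho^\beta$ on $\mathcal S$. For every fixed $\xi\ge0$, the sum over cubes meeting $\mathcal S$ satisfies*

$$\sum_Q\bar\Delta_Q\,\gamma_Q^\xi\lesssim\rho^{\,\beta-d-((\beta-4)_++\beta\xi-1)_+}\log^2(1/\rho).$$

*Proof.* Let $x_Q=A_Q(0)$ and

$$q_Q=1+\frac1\rho\max_{1\le j<\beta}\|\nabla^j\Delta(x_Q)\|^{1/(\beta-j)} .$$

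Then $q_Q\lesssim1/\rho$. Within distance $O(\rho)$ of $x_Q$, the Taylor term of degree $j$ is $O(\rho^\beta q_Q^{\beta-j})$. In particular, $\gamma_Q\lesssim q_Q^\beta$.

***Step 1.** The gap on one hull.* Let $p$ be a polynomial of degree at most three that is nonnegative on $[-2,2]^d$. On a line through two interior zeros, $p$ has two double roots and therefore vanishes. So if $p$ vanishes at $0$ and at the standard basis vectors $e_i$, it vanishes on their simplex and hence identically. By compactness and homogeneity, every polynomial of degree at most three satisfies

$$\max_{[-2,2]^d}|p|\lesssim|p(0)|+\max_i|p(e_i)|+\max_{[-2,2]^d}(-p)_+ .$$

The function $\Delta\circ A_Q$ is nonnegative, and it is $O(\rho^\beta)$ at $0$ and at each $e_i$. It is within $O(\rho^\beta q_Q^{(\beta-4)_+})$ of a polynomial of degree at most three. Therefore

$$\bar\Delta_Q\lesssim\rho^\beta q_Q^{(\beta-4)_+}.$$

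***Step 2.** Cubes with large $q_Q$ are rare.* We claim that $O(\rho^{-d}q^{-1}\log(1/\rho))$ cubes have $q_Q\in[q,2q]$. This is trivial for bounded $q$, so let $q$ exceed a large constant. Put $R=q\rho$ and $u=\log(\Delta+\rho^\beta)$.

For such a cube, $a=\max_{1\le j<\beta}\rho^j\|\nabla^j\Delta(x_Q)\|$ is a large multiple of $\rho^\beta$. Then $\Delta+\rho^\beta\lesssim a$ on $Q$. Equivalence of norms on polynomials, together with the Taylor error $O(\rho^{\beta-1})$ in the gradient, gives $\int_Q|\nabla\Delta|\gtrsim a\rho^{d-1}$. Hence

$$\int_Q|\nabla u|\gtrsim\rho^{d-1}.\tag{4}$$

Next, $\|\nabla^j\Delta(x_Q)\|\lesssim R^{\beta-j}$ for all $1\le j<\beta$, and the reverse inequality holds for some $j$. For that $j$, Taylor's theorem gives a constant $c>0$ and a spherical cap of fixed size such that $\partial_e^j\Delta$ has no zero in $B(x_Q,cR)\subset\mathcal X$ for any direction $e$ in the cap.

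By Rolle's theorem, $u$ has at most $j$ monotone pieces on each chord of the ball in such a direction. Its variation on the chord is thus $O(\log(1/\rho))$. Integrating over chords, for a well-conditioned basis of directions in the cap, gives

$$\int_{B(x_Q,cR)}|\nabla u|\lesssim R^{d-1}\log(1/\rho).\tag{5}$$

By (4) and (5), this ball contains $O(q^{d-1}\log(1/\rho))$ of the cubes being counted. A maximal $cR/2$-separated subset of their points $x_Q$ has $O(R^{-d})$ elements, and the corresponding balls contain all these cubes. This proves the claim.

***Step 3.** Summation.* The cubes with $q_Q\in[q,2q]$ contribute $O(\rho^{\beta-d}q^{(\beta-4)_++\beta\xi-1}\log(1/\rho))$. Sum over dyadic $q\lesssim1/\rho$. ∎

### A.7 Proof of the Upper Bounds

In this section, exponents denoted by $C$ do not depend on $\eta$.

***Step 1.** Concentration.* A bounded set in $C^n([-1,1]^{2d})$ has a sup-norm $\varepsilon$-net of log-cardinality $O(\varepsilon^{-2d/n})$ (Kolmogorov & Tikhomirov, 1959). By the choice of $n$, this is $O(1/\delta)$.

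The $j$-th absolute moment of $\pi_\Gamma(y_i)Y_i$ is at most $j!\,O(1)^jB^{j-1}$. By Bernstein's inequality, conditionally on the past, each estimate errs by more than $\varepsilon$ with probability at most $2\exp(-c\delta^{-2})$. Each pilot average errs by more than $\rho^\beta$ with probability at most $2\exp(-1/(2\delta))$.

There are polynomially many cells and pilot points, and $1/\delta\ge T^{\eta^2}$. So with probability $1-o(1/T)$, all test estimates are $\varepsilon$-accurate and $\hat\Delta=\Delta+O(\rho^\beta)$ in every epoch. We work on this event.

***Step 2.** Elimination.* A fitting $\hat f$ exists. Since $f-\hat f$ is Lipschitz, all its test values are $O(\varepsilon)$. By Lemma 6, $|f-\hat f|\le\varepsilon/\delta$ on $\mathcal S$ for large $T$. So a maximizer survives, and every survivor has gap at most $4\varepsilon/\delta$.

For small $\eta$ we have $\varepsilon/\delta\le\rho^\beta$. Lemma 7 therefore applies in every epoch after the first. The first epoch has $O(T^{C\eta})$ rounds.

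***Step 3.** Cost of the basic design.* By Lemma 7 with $\xi=0$, the regret of a later epoch is

$$\lesssim\delta^{-C}\varepsilon^{-2}M^k\rho^{\beta-d-(\beta-5)_+}=\delta^{-C}h^{-\beta-D}.$$

Here $D=k+(d-k)/\beta+\beta-1$ for $\beta\le2$, and $D=\frac12(d+k+\beta+(\beta-5)_+)$ for $\beta>2$.

***Step 4.** Cost of the refined design.* The pilot costs $O(\delta^{-1}h^{-\beta-d/2})$. The definition of $s_Q$ gives $\gamma_Q\lesssim s_Q^\kappa$ and $s_Q\lesssim\delta^{-1}\gamma_Q^{1/\kappa}$.

The Taylor polynomial of $\Delta$ at the center of $Q$ has degree less than $\beta$ and is $O(\rho^\beta\gamma_Q)$ on $Q$. So on a surrounding cell of level $s\ge s_Q$,

$$\Delta\lesssim\rho^\beta\gamma_Qs^\beta\lesssim\rho^\beta s^{\kappa+\beta}=\rho^\beta s^{d-\lambda}.$$

There are $O((\rho s)^{-d})$ cells at this level, each with $O(\delta^{-C}\varepsilon^{-2}M^{k-1}s^\lambda)$ samples. The powers of $s$ cancel, so each of the $O(1)$ levels costs $O(\delta^{-C}\varepsilon^{-2}M^{k-1}\rho^{\beta-d})$.

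The hull cells cost $O(\delta^{-C}\varepsilon^{-2}M^{k-1}\sum_Q\bar\Delta_Q\gamma_Q^\xi)$ with $\xi=(k+1)/\kappa$. By Lemma 7, the whole epoch costs $O(\delta^{-C}h^{-\beta-D})$ with

$$D=\frac{d+k-1+\beta}2+\frac12\Big((\beta-4)_++\frac{\beta(k+1)}\kappa-1\Big)_+ .$$

Under the condition of Theorem 1(b), we have $\kappa\ge\beta/\theta$ and the last term vanishes. For $\beta\ge5$ and large $d$, the last term is $(\beta-5)/2+O(1/d)$.

***Step 5.** Total regret.* Run Algorithm 1 with the value of $D$ from Step 3 or Step 4. All epochs have $h\ge T^{-1/(2\beta+D)}$, so together they cost

$$O\big(T^{(\beta+D)/(2\beta+D)+C\eta}\big).$$

If rounds remain, the last epoch had $h<2T^{-1/(2\beta+D)}$. Those rounds cost at most $4T\varepsilon/\delta$, which obeys the same bound. Since $\eta$ can be arbitrarily small, $D$ is an upper dimension. Together with Section A.2, this proves Theorems 1 and 2. ∎

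*Proof of Corollary 1.* One epoch of the basic design, started from $\mathcal S=\mathcal X_0$, uses

$$O(\delta^{-C}\rho^{-d}M^k\varepsilon^{-2})=O(h^{-2\beta-D_0-C\eta})$$

samples. Choose $h$ of order $T^{-1/(2\beta+D_0+C\eta)}$ so that this is at most $T$. By the arguments of Steps 1 and 2, every survivor has gap at most $4h^{\beta-\eta}$ with probability $1-o(1/T)$. Letting $\eta\to0$ gives the stated rate.

The lower dimensions in Theorems 1(a) and 2(a) exceed $D_0$ by $\beta-1$ and $(\beta-1)/2$ respectively, which gives the separation. ∎
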